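# Attractors of the multi-population replicator dynamics support correlated equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which attractors (asymptotically stable compact invariant sets) of the replicator dynamics can be cut off from the correlated equilibria by adding strategies to a finite game. For the standard dynamics with one population per player, none can. Every attractor contains the support of a correlated equilibrium, and if the correlated equilibrium is unique, it belongs to every attractor. The reason is that every nonempty set of pure profiles closed under better replies supports a correlated equilibrium. The result fails for Nash equilibrium, and it fails for sets that merely attract an open set of initial conditions. For a single population playing a symmetric two-player game, we give a necessary and sufficient condition.

*JEL classification:* C72; C73

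*Keywords:* Replicator dynamics; Correlated equilibrium; Attractor; Better reply; Sink equilibrium

## 1. Introduction

The single-population replicator dynamics may have an attractor on which no strategy used in correlated equilibrium is played (Viossat, 2007). The example is obtained by adding a strategy to a Rock-Paper-Scissors game. The new strategy captures the unique correlated equilibrium, but cannot invade the cycle formed by the old ones. Viossat suggests that similar constructions should often be available when an attractor contains no equilibrium. Later work extended the negative result to other dynamics and, for Nash equilibrium, to almost all initial conditions (Viossat, 2008, 2014). We ask a different question: for which attractors is such a construction possible?

With one population per player, it is never possible. In any finite game, with any number of players, every attractor of the replicator dynamics contains all the pure profiles in the support of some correlated equilibrium. If the correlated equilibrium is unique, then it lies in every attractor. Moreover, when the dynamics is subject to arbitrarily small uniform shocks, its limit set almost surely contains the support of a correlated equilibrium, whatever the initial condition.

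Three earlier results point in this direction. First, an asymptotically stable *face* of the state space contains a Nash equilibrium (Ritzberger and Weibull, 1995). Attractors need not be faces, however, and we show that they may avoid every strategy used in Nash equilibrium.

Second, the time-average of the joint distribution of play along an interior solution approaches the Hannan set (see Hofbauer et al., 2009). This connects attractors to weak correlated equilibria, a larger set than the one considered here.

Third, every attractor contains a set of pure profiles that is closed under better replies (Biggar and Shames, 2023). The minimal such sets are the better-reply version of the sink equilibria of Goemans et al. (2005). They have been proposed as a dynamic alternative to the classical equilibrium concepts (Papadimitriou and Piliouras, 2019). In two-player zero-sum games they are known to be related to the supports of Nash equilibria (Biggar and Shames, 2024). Our main new step is that, in every finite game, each of them supports a correlated equilibrium.

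Stability cannot be dropped from the result. We exhibit an open set of 4×4 games in which the two-population dynamics eliminates the strategies of the unique correlated equilibrium from an open set of initial conditions. Finally, for a single population we obtain an alternative. Either some correlated equilibrium survives all additions of strategies that keep the attractor stable, or one such addition removes every original strategy from all correlated equilibria.

Sections 2 and 3 fix the notation and recall two facts on attractors. Section 4 deals with better replies and Section 5 with the dynamics. The examples are in Section 6, the single-population case is in Section 7, and Section 8 collects some remarks.

## 2. Notations and basic definitions

Consider a finite game with players $k=1,\dots,n$, pure strategy sets $S_k$ and payoffs $g_k$, extended multilinearly to mixed strategies. Let $S=\prod_k S_k$ and let $\Delta$ be the set of mixed strategy profiles. We identify $S$ with the set of vertices of $\Delta$. The *multi-population replicator dynamics* is

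$$\dot x_{k,i}=x_{k,i}\,\big[g_k(i,\mathbf x_{-k})-g_k(\mathbf x)\big],\qquad i\in S_k. \tag{1}$$

For a symmetric two-player game with strategy set $I$ and payoff matrix $\mathbf U=(u_{ij})$, the *single-population replicator dynamics* is

$$\dot x_i=x_i\,\big[(\mathbf{Ux})_i-\mathbf x\cdot\mathbf{Ux}\big],\qquad i\in I. \tag{2}$$

In both cases, the bracket is called the *growth rate* of the strategy and the flow is denoted by $\Phi_t$. Every face of the state space is invariant. Interiors and neighborhoods are taken relative to the state space.

A probability distribution $\mu$ on $S$ is a *correlated equilibrium* (Aumann, 1974) if

$$\sum_{s_{-k}}\mu(i,s_{-k})\big[g_k(j,s_{-k})-g_k(i,s_{-k})\big]\le 0\qquad \forall k,\ \forall i,j\in S_k. \tag{3}$$

We call (3) the constraint for the deviation $i\to j$. A set *supports* $\mu$ if it contains every pure profile $s$ with $\mu(s)>0$. A strategy is *eliminated* along a solution if its frequency tends to zero.

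**Definition.** An *attractor* is a nonempty compact invariant set that is Lyapunov stable and attracts all solutions starting in one of its neighborhoods.

As is well known, the attraction is then uniform on compact subsets of the basin.

**Definition.** A set $H\subset S$ is *closed under better replies* if $(j,s_{-k})\in H$ whenever $s\in H$ and $g_k(j,s_{-k})>g_k(s)$.

The set $H$ need not be a product. Only strict improvements are considered, so sets closed under weak improvements are covered as well.

## 3. A reminder on attractors

Call a nonempty compact set $L$ *trapping* if $\Phi_T(L)\subset\operatorname{int}L$ for some $T>0$. By uniform attraction, every compact neighborhood of an attractor that lies in its basin is trapping. The first lemma is essentially due to Ritzberger and Weibull (1995) and Biggar and Shames (2023). We prove it in the form that we need.

**Lemma 3.1.** *Let $L$ be trapping for (1).*

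*(i) The set $L\cap S$ is nonempty and closed under better replies.*

*(ii) If $L$ contains all the vertices of a face, then it contains this face.*

**Proof.** Let $F$ be a face of dimension $d>0$, with relative interior $F^\circ$. For each player, fix a strategy $i_k$ used in $F$. The coordinates $\ln(x_{k,i}/x_{k,i_k})$ identify $F^\circ$ with $\mathbb R^d$. Their time derivatives, $g_k(i,\mathbf x_{-k})-g_k(i_k,\mathbf x_{-k})$, do not depend on $\mathbf x_k$. So the vector field has zero divergence, and the flow preserves Lebesgue measure on $\mathbb R^d$. It follows that:

(∗) no nonempty compact set $K\subset F^\circ$ is mapped by some $\Phi_t$, $t\in\mathbb R$, into its interior relative to $F$.

Indeed, the open set $\operatorname{int}K\setminus\Phi_t(K)$ would have measure zero, hence be empty. Then $\Phi_t(K)$ would be nonempty, compact and open in $\mathbb R^d$, which is impossible.

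(i) Let $F$ be a face of minimal dimension that meets $L$. If $F$ were not a vertex, $K=L\cap F$ would contradict (∗). So $L\cap S\ne\emptyset$.

Now let $s\in L\cap S$, and let $s'$ be obtained from $s$ by a better reply. Since $s=\Phi_T(s)\in\operatorname{int}L$, the set $L$ contains a point of the open edge $]s,s'[$. The iterates of this point under $\Phi_T$ stay in $L$ and converge to $s'$. Hence $s'\in L$.

(ii) By induction on the dimension, we may assume that $L$ contains the boundary $\partial F$ of the face $F$. Then $\partial F=\Phi_T(\partial F)\subset\operatorname{int}L$, so $K=F\setminus\operatorname{int}L$ is a compact subset of $F^\circ$. The map $\Phi_{-T}$ sends $K$ into $F\setminus L$, which is open in $F$ and contained in $K$. By (∗), $K$ is empty. □

The second lemma is a standard criterion for stability against absent strategies (see Ashwin et al., 1996; Schreiber, 2000). It holds for both (1) and (2).

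**Lemma 3.2.** *Let $A$ be an attractor of the dynamics restricted to a face $F$. Assume that the growth rate of each strategy not used in $F$ has a negative integral under every invariant probability measure on $A$. Then $A$ is an attractor in the whole state space.*

**Proof.** Let $r$ be one of these growth rates. For all large $T$, we have $\int_0^T r(\Phi_t\mathbf x)\,dt<0$ for every $\mathbf x\in A$. Otherwise, the empirical measures of longer and longer orbit segments would accumulate at an invariant measure under which $r$ has a nonnegative integral.

We may therefore choose $T>0$, $\eta>0$ and a compact neighborhood $V$ of $A$ on which all these integrals are at most $-\eta$. We also choose $V$ so small that $V\cap F$ lies in the basin of $A$ within $F$.

Suppose that the backward orbit of $\mathbf x$ stays in $V$. Each backward step of length $T$ multiplies the frequencies of the strategies not used in $F$ by at least $e^\eta$, so these frequencies are zero. Thus $\mathbf x\in F$, and by uniform attraction, $\mathbf x\in A$.

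If $A$ were not Lyapunov stable, solutions starting ever closer to $A$ would leave some compact neighborhood $W\subset V$ of $A$, at first exit times tending to infinity. A limit of their exit points would lie outside $A$ and have its backward orbit in $W$, which is impossible. So $A$ is stable. Solutions starting near $A$ then remain in $V$. Their limit sets are invariant subsets of $V$, hence subsets of $A$. □

## 4. Sets closed under better replies

**Proposition 1.** *In any finite game, every nonempty set $H\subset S$ closed under better replies supports a correlated equilibrium. This equilibrium may be taken to be a limit of product distributions conditioned on $H$.*

The idea is to define an auxiliary game in which everybody gets zero outside $H$, to take an equilibrium of this game, and to discard the draws that fall outside $H$. Trembles, as in Selten (1975), ensure that some draws remain.

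**Proof.** Define $h_k(s)=0$ for $s\notin H$, and

$$h_k(s)=g_k(s)-\min\{g_k(j,s_{-k}):(j,s_{-k})\in H\}\qquad\text{for } s\in H. \tag{4}$$

Thus $0\le h_k\le M\,\mathbf 1_H$ for some constant $M$. We claim that for all $s\in S$ and all $j\in S_k$,

$$\mathbf 1_H(s)\big[g_k(j,s_{-k})-g_k(s)\big]\le h_k(j,s_{-k})-h_k(s). \tag{5}$$

There are three cases.

- If $s\notin H$, the left-hand side is zero and the right-hand side is nonnegative.
- If $s$ and $(j,s_{-k})$ both belong to $H$, the two sides are equal.
- If $s\in H$ and $(j,s_{-k})\notin H$, then $g_k(j,s_{-k})$ does not exceed the minimum in (4). Otherwise $j$ would be a better reply at the minimizing profile, and would lead out of $H$. So the left-hand side is at most $-h_k(s)$, which is the right-hand side.

Let $N=\max_k|S_k|$ and $0<\epsilon<1/N$. Consider the game with payoffs $h_k$ in which every pure strategy must be played with probability at least $\epsilon$. Let $\mathbf p$ be a Nash equilibrium of this game, and $P$ the induced product distribution on $S$. Note that $P(H)>0$. Put

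$$v_k=\max_{j\in S_k}h_k(j,\mathbf p_{-k}).$$

A strategy that does not attain this maximum has probability exactly $\epsilon$. Since $h_k\ge0$, it follows that

$$p_{k,i}\big[h_k(j,\mathbf p_{-k})-h_k(i,\mathbf p_{-k})\big]\le\epsilon v_k\qquad\forall i,j\in S_k. \tag{6}$$

The most likely strategy of player $k$ has probability at least $1/N>\epsilon$, so it attains the maximum. Therefore

$$v_k/N\le h_k(\mathbf p)\le M\,P(H). \tag{7}$$

Let $\mu_\epsilon=P(\,\cdot\mid H)$. Apply (5) to $s=(i,s_{-k})$, multiply by $P(s)/P(H)$ and sum over $s_{-k}$. By (6) and (7),

$$\sum_{s_{-k}}\mu_\epsilon(i,s_{-k})\big[g_k(j,s_{-k})-g_k(i,s_{-k})\big]\le\frac{\epsilon v_k}{P(H)}\le \epsilon NM.$$

Any accumulation point of $\mu_\epsilon$ as $\epsilon\to0$ is supported by $H$ and satisfies (3). □

## 5. Main result

**Proposition 2.** *In any finite game, every attractor of the multi-population replicator dynamics supports a correlated equilibrium. If the correlated equilibrium is unique, and hence a Nash equilibrium $\mathbf p$, then every attractor contains $\mathbf p$.*

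**Proof.** Let $A$ be an attractor. Let $L$ be a compact neighborhood of $A$, contained in its basin and small enough that $L\cap S=A\cap S$. This set is trapping. By Lemma 3.1(i) and Proposition 1, $A\cap S$ supports a correlated equilibrium.

If the correlated equilibrium is unique, its support is the set of vertices of the smallest face containing $\mathbf p$. By Lemma 3.1(ii), $\mathbf p\in L$. Since $A$ is the intersection of these neighborhoods $L$, we get $\mathbf p\in A$. □

This answers our question for the dynamics (1). However strategies are added, if $A$ remains an attractor, then the enlarged game has a correlated equilibrium made of pure profiles of $A$.

The result also has a version for individual trajectories, once they are slightly perturbed. Fix $\delta>0$. Starting from any $\mathbf x^0\in\Delta$, draw $\mathbf x^{m+1}$ uniformly among the points of $\Delta$ at distance less than $\delta$ from $\Phi_1(\mathbf x^m)$, where $\Phi$ is the flow of (1).

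**Corollary 5.1.** *For every finite game, every $\delta>0$ and every $\mathbf x^0$, the set $L$ of accumulation points of $(\mathbf x^m)$ almost surely supports a correlated equilibrium. If the correlated equilibrium is unique, it almost surely belongs to $L$.*

**Proof.** Fix a countable base of nonempty open subsets of $\Delta$. Let $O$ and $O'$ be two of them such that $\|\mathbf y-\Phi_1(\mathbf x)\|<\delta$ for all $\mathbf x\in O$ and $\mathbf y\in O'$. A visit to $O$ is followed by a visit to $O'$ with probability at least $\operatorname{vol}(O')/\operatorname{vol}(\Delta)$. By the conditional Borel–Cantelli lemma, almost surely, if $O$ is visited infinitely often then so is $O'$.

This holds simultaneously for all such pairs. So, almost surely, $L$ contains every point of $\Delta$ at distance less than $\delta$ from $\Phi_1(L)$. Hence $L$ is trapping, and Lemma 3.1 and Proposition 1 apply as before. □

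## 6. Two 4×4 games

In this section there are two populations, with states $\mathbf x$ and $\mathbf y$. Indices in $\{1,2,3\}$ are counted modulo 3, and *the block* is the subgame on $\{1,2,3\}^2$.

### Nash equilibrium

Consider the symmetric game with payoff matrix

$$\mathbf U=\left(\begin{array}{ccc|c}-7&0&1&0\\1&-7&0&0\\0&1&-7&0\\\hline-1&-1&-1&1\end{array}\right). \tag{8}$$

Its block is a variant of the games of Shapley (1964) and Moulin and Vial (1978). Let $D=\sum_{i\le3}x_iy_i$ and $\Gamma=\{x_4=y_4=D=0\}$. This is the cycle of edges through the six off-diagonal profiles of the block.

**Proposition 3.** *In game (8), the unique Nash equilibrium is $(4,4)$, but $\Gamma$ is an attractor of the two-population dynamics.*

**Proof.** Suppose that in some Nash equilibrium both players give positive weight to $\{1,2,3\}$. These strategies earn the same against 4, so the normalized restrictions form a Nash equilibrium of the block.

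In the block, if one player does not use $j$, then $j$ is strictly better than $j+1$ for the other, who therefore does not use $j+1$. Repeating this argument would exclude all strategies. So the equilibrium of the block is completely mixed, and its payoff is the average of a column, $-2$. But strategy 4 earns $-1$ against the block and is also better against 4, a contradiction. Thus one player plays 4, and then so does the other.

On the face $x_4=y_4=0$, we have $(\mathbf{Uy})_i=y_{i-1}-7y_i$ for $i\le 3$, and $\mathbf x\cdot\mathbf{Uy}+\mathbf y\cdot\mathbf{Ux}=1-15D$. Hence

$$\dot D=\sum_{i\le3}x_iy_i\big[x_{i-1}+y_{i-1}-1-7(x_i+y_i)+15D\big].$$

Now $x_{i-1}+y_{i-1}-1\le x_{i-1}y_{i-1}\le D$ and $x_i+y_i\ge2\sqrt{x_iy_i}$. Moreover, $x_iy_i\ge D/3$ for some $i$. Therefore

$$\dot D\le16D^2-14(D/3)^{3/2},$$

which is negative for small $D>0$. So $\Gamma$ is an attractor within this face. On $\Gamma$, both mean payoffs are nonnegative while strategy 4 earns $-1$. Lemma 3.2 concludes the proof. □

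As Proposition 2 requires, $\Gamma$ supports a correlated equilibrium: the uniform distribution on its six vertices is one.

### An open basin is not enough

Viossat (2007, 2008) observes that two-population dynamics may eliminate all strategies used in correlated equilibrium along some interior solutions. Those papers do not determine whether this can happen from an open set of initial conditions. It can. Let the payoffs of the row and column players be

$$\mathbf G_1=\left(\begin{array}{ccc|c}0&-9&8&0\\8&0&-9&0\\-9&8&0&0\\\hline0&0&0&1\end{array}\right),\qquad \mathbf G_2=\left(\begin{array}{ccc|c}0&0&-1&-1\\-1&0&0&-1\\0&-1&0&-1\\\hline0&0&0&1\end{array}\right), \tag{9}$$

where rows are the strategies of player 1 in both matrices.

**Proposition 4.** *In every bimatrix game close enough to (9), the unique correlated equilibrium is $(4,4)$, but $x_4(t)\to0$ and $y_4(t)\to0$ from a nonempty open set of initial conditions.*

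The proof compares the dynamics with fictitious play, following Gaunersdorfer and Hofbauer (1995); see also Hofbauer et al. (2009) and Biggar and Papadimitriou (2026). Cycles of the kind used here were studied by Sparrow et al. (2008).

**Proof.** *Step 1: correlated equilibria.* In game (9), let $\mu\ge0$ satisfy the constraints (3) with $i\le3$, for both players. Let $m_0$, $m_+$ and $m_-$ be the total weights of the profiles of the block of the form $(j,j)$, $(j+1,j)$ and $(j-1,j)$, respectively.

Sum over $i\le3$ the constraints for $i\to i+1$ of player 1, those for $i\to i+1$ of player 2, and those for $i\to4$ of player 1. This gives

$$8m_0-17m_++9m_-\le0,\qquad m_+\le m_-,\qquad 9m_--8m_++\sum_{i\le3}\mu(i,4)\le0.$$

The last two inequalities imply that $m_+=m_-=0$ and $\mu(i,4)=0$ for $i\le3$. The first one then gives $m_0=0$. Finally, the constraints for $j\to4$ of player 2 give $\mu(4,j)=0$ for $j\le3$.

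Thus no probability distribution on the fifteen profiles other than $(4,4)$ satisfies these constraints. By compactness, the same is true in nearby games. As these constraints do not involve $\mu(4,4)$, the unique correlated equilibrium of such a game is $(4,4)$.

*Step 2: a piecewise linear system.* Put $\xi_i=\ln x_i$ and $\zeta_j=\ln y_j$, each vector being taken modulo constant vectors. The dynamics reads

$$\dot{\boldsymbol\xi}=\mathbf G_1\mathbf y,\qquad \dot{\boldsymbol\zeta}=\mathbf G_2^T\mathbf x. \tag{10}$$

A player's *leaders* are her strategies with the largest coordinate. A *limit path* is a Lipschitz path satisfying (10) almost everywhere, with $\mathbf x$ and $\mathbf y$ replaced by arbitrary mixtures of the current leaders.

On the hyperplane $\Sigma=\{\xi_1=\xi_2\}$, use the coordinates

$$(a,b,c,d,e)=(\xi_1-\xi_3,\ \zeta_1-\zeta_2,\ \zeta_1-\zeta_3,\ \xi_1-\xi_4,\ \zeta_1-\zeta_4).$$

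In game (9), start from a point where these are all positive and $b<c$. The limit path plays $(2,1)$ for a time $b$, until column 2 catches up. It then plays $(2,2)$ for a time $\tau=(a+17b)/8$, until row 3 catches up. At each tie, only two strategies of one player are tied, and one of them is strictly better against the opponent's unique leader. So the limit path is unique.

The relabeling $i\mapsto i-1$ of $\{1,2,3\}$, for both players, is a symmetry of the game. After this relabeling, the end point lies in $\Sigma$ and equals

$$Q(a,b,c,d,e)=(8b+9\tau,\ c-b,\ \tau,\ d+8b,\ e+\tau).$$

The linear map $Q$ has the eigenvector $\mathbf z^*=(31,1,3,8,6)$, with eigenvalue 2. Its other eigenvalues are $1$, $1$ and $(-15\pm\sqrt{97})/16$, all of modulus less than 2.

Consequently, limit paths starting in $\Sigma$ near $\mathbf z^*$ play

$$(2,1),\ (2,2),\ (3,2),\ (3,3),\ (1,3),\ (1,1)$$

and then cross $\Sigma$ transversally, with return map $\Pi=Q^3$. Along the way, each strategy 4 stays strictly behind its leader.

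This description involves only strict inequalities, so it remains valid in nearby games. There, $\Pi$ is still linear and depends continuously on the payoffs. It has a simple dominant eigenvalue $\lambda$ close to 8, with an eigenvector close to the previous one, which we still denote by $\mathbf z^*$. Fix such a game.

On the $\Pi$-invariant complement of $\mathbf z^*$ in $\Sigma$, choose a norm for which $\Pi$ has operator norm less than $\lambda$. Let $B$ be a small closed ball centered at the origin of this complement, and let $K=\mathbf z^*+B$. Then $\Pi(K)$ lies in $\lambda$ times the relative interior of $K$. So there are $\eta,\gamma>0$ such that:

(a) every point of $\Sigma$ within distance $\eta$ of $\Pi(K)$ is of the form $\rho\mathbf z$, with $\rho\ge2$ and $\mathbf z\in K$;

(b) along limit paths from $K$, until slightly after their return, each strategy 4 trails its leader by at least $2\gamma$.

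*Step 3: back to the replicator dynamics.* For $\mathbf z\in K$ and $R>0$, let $\mathbf Z(\cdot)$ solve (10) with $\mathbf Z(0)=R\mathbf z$, and put $\mathbf z_R(t)=\mathbf Z(Rt)/R$. These paths have a common Lipschitz constant. A strategy trailing by $\theta>0$ in $\mathbf z_R$ has frequency at most $e^{-R\theta}$. Hence every uniform limit of such paths as $R\to\infty$ is a limit path.

By uniqueness of limit paths and compactness of $K$, the path $\mathbf z_R$ converges to the limit path from $\mathbf z$, uniformly in $\mathbf z\in K$ and until slightly after the return. Since the crossing is transversal, for $R$ larger than some $R_0$, the path $\mathbf z_R$ meets $\Sigma$ within distance $\eta$ of $\Pi(\mathbf z)$.

Increase $R_0$ if necessary. By (a) and (b), the solution from $R\mathbf z$ then reaches a point $R'\mathbf z'$ with $R'\ge2R$ and $\mathbf z'\in K$, and satisfies $x_4,y_4\le e^{-\gamma R}$ in the meantime. Iterating, we get $x_4(t)\to0$ and $y_4(t)\to0$.

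The points $R\mathbf z$, with $R$ large and $\mathbf z$ in the relative interior of $K$, form an open subset of $\Sigma$. The flow is transversal to $\Sigma$ at these points, because $\dot\xi_2-\dot\xi_1$ is close to 8 there. The union of their orbits is therefore open. □

## 7. The single-population dynamics

Let $A$ be an attractor of (2) in the symmetric game $\mathbf U$, with strategy set $I$. An *extension* of $\mathbf U$ is a finite symmetric game whose restriction to $I$ is $\mathbf U$. For an invariant probability measure $m$ on $A$, let

$$\bar{\mathbf x}(m)=\int\mathbf x\,dm,\qquad \pi(m)=\int\mathbf x\cdot\mathbf{Ux}\,dm.$$

For a mixed strategy $\mathbf y$, define

$$\varphi(\mathbf y)=\min\{\pi(m):\bar{\mathbf x}(m)=\mathbf y\},$$

with $\min\emptyset=+\infty$. This is the lowest long-run payoff on $A$ compatible with the average behavior $\mathbf y$. The invariant probability measures form a nonempty compact convex set, so $\varphi$ is convex, lower semicontinuous and somewhere finite.

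**Definition.** A correlated equilibrium of $\mathbf U$ is *protected by $A$* if, for each player and each strategy $i$ recommended to her with positive probability, the conditional distribution $\mathbf y$ of her opponent's strategy satisfies $(\mathbf{Uy})_i\ge\varphi(\mathbf y)$.

**Proposition 5.** *(i) A correlated equilibrium protected by $A$ is a correlated equilibrium of every extension in which $A$ is Lyapunov stable.*

*(ii) If no correlated equilibrium is protected by $A$, then there is an extension in which $A$ is an attractor and whose unique correlated equilibrium is a strict Nash equilibrium in a new strategy.*

For (i) we use the unstable manifold theorem of Pesin theory (Ruelle, 1979). Let $f$ be a $C^2$ diffeomorphism of a compact manifold preserving a probability measure $m$. Then through $m$-almost every point $\mathbf x$ passes a $C^1$ submanifold with two properties. It is tangent at $\mathbf x$ to the sum of the Oseledets subspaces with positive exponents, and its points $\mathbf x'$ satisfy $\operatorname{dist}(f^{-q}\mathbf x,f^{-q}\mathbf x')\to0$ as $q\to+\infty$. This theorem is applied in a similar way by Ashwin et al. (1996) and Schreiber (2000).

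**Proof.** (i) Let $\ell$ be a new strategy, with payoff vector $\mathbf c\in\mathbb R^I$ against the old ones. It suffices to show that $\mathbf c\cdot\bar{\mathbf x}(m)\le\pi(m)$ for every invariant probability measure $m$ on $A$. Indeed, this gives $\mathbf c\cdot\mathbf y\le\varphi(\mathbf y)\le(\mathbf{Uy})_i$, so no deviation $i\to\ell$ is profitable.

Suppose on the contrary that $\lambda=\mathbf c\cdot\bar{\mathbf x}(m)-\pi(m)>0$ for some $m$. By the ergodic decomposition, we may take $m$ ergodic. It is then concentrated on the relative interior of the face spanned by some $J\subset I$.

Consider the vector field on the affine hull of the face spanned by $J\cup\{\ell\}$. Cut it off far from this face, so that its time-one map extends to a smooth diffeomorphism of a sphere. Along an $m$-typical orbit, the $\ell$-component of a tangent vector obeys

$$\dot v_\ell=(\mathbf c\cdot\mathbf x-\mathbf x\cdot\mathbf{Ux})\,v_\ell,$$

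so it is either zero or grows at the exponential rate $\lambda$. Hence the Oseledets subspaces with nonpositive exponents lie in $\{v_\ell=0\}$, and the unstable manifold is transversal to $\{x_\ell=0\}$.

This manifold therefore contains a point of the simplex with $x_\ell>0$. That point is outside $A$, but its backward iterates approach $A$. This contradicts Lyapunov stability.

(ii) Call $\mathbf c\in\mathbb R^I$ *admissible* if $\mathbf c\cdot\bar{\mathbf x}(m)<\pi(m)$ for all $m$. The function $\varphi$ is the supremum of its affine minorants, and affine functions on the simplex are restrictions of linear ones. So whenever $(\mathbf{Uy})_i<\varphi(\mathbf y)$, some admissible $\mathbf c$ satisfies $\mathbf c\cdot\mathbf y>(\mathbf{Uy})_i$.

By assumption, then, in each correlated equilibrium of $\mathbf U$, some player would gain by replacing some recommendation with a strategy whose payoff vector is admissible. This is an open condition on the equilibrium. By compactness, finitely many admissible vectors $\mathbf c^1,\dots,\mathbf c^r$ suffice for all correlated equilibria.

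Add $r$ strategies. The $q$-th one earns $c^q_j$ against the old strategy $j$, and earns $q$ against every new strategy. Old strategies earn 0 against new ones. By Lemma 3.2, $A$ is an attractor of this extension.

Let $\mu$ be a correlated equilibrium of the extension, and suppose that $\mu(I\times I)>0$. All old strategies earn the same against new ones, so the normalized restriction of $\mu$ to $I\times I$ is a correlated equilibrium of $\mathbf U$. Some deviation from an old strategy to a new one is then profitable on $I\times I$. It also gains against new strategies, a contradiction.

Thus $\mu(I\times I)=0$. A player told to use an old strategy would then be sure to face a new one, and would deviate. So only new strategies are used, and against these the $r$-th one is the unique best reply. □

In the Rock-Paper-Scissors games used by Viossat (2007), the attractor is the boundary of the simplex. Its invariant measures are the distributions on the vertices, so $\varphi=0$. The unique correlated equilibrium has a negative payoff, and we are in case (ii).

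By contrast, let $A$ be an attracting periodic orbit in the interior of the simplex, and $m$ its invariant measure. Integrating the growth rates over a period shows that every strategy earns $\pi(m)$ against $\bar{\mathbf x}(m)$. Hence $\bar{\mathbf x}(m)$ is a Nash equilibrium and is protected, although $A$ contains no equilibrium.

## 8. Discussion

(1) The difference between one and two populations can be seen in the example of Viossat (2007). At the profile where Paper meets Rock, the Rock player would gain by switching to the added strategy. With two populations, this profile is a state, and the added strategy invades it. With one population, a mutant is compared with the population mean and not with the loser, and it fails to invade.

(2) Better replies cannot be replaced by best replies in Proposition 1. In a Rock-Paper-Scissors game, the six off-diagonal profiles are closed under best replies, but the unique correlated equilibrium has full support (Viossat, 2007, Proposition 1).

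(3) Proposition 1 applies to other adjustment processes. Consider any Markov chain on pure profiles in which every strict unilateral improvement has positive transition probability. Each of its recurrent classes is closed under better replies, and hence supports a correlated equilibrium.

(4) The set of correlated equilibria restricts the number of long-run outcomes of (1). If there are $r$ pairwise disjoint attractors, then there are $r$ correlated equilibria with disjoint supports. The polytope of correlated equilibria then has dimension at least $r-1$.

(5) Proposition 2 places a correlated equilibrium in the convex hull of the joint distributions of play on each attractor. It does not say that individual unperturbed solutions, or their time-averages, approach a correlated equilibrium, and Proposition 4 shows that they need not. In the games of Proposition 4, however, the elimination does not survive the shocks of Corollary 5.1: however small they are, the process almost surely comes arbitrarily close to $(4,4)$.

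## References

Ashwin, P., Buescu, J., Stewart, I., 1996. From attractor to chaotic saddle: a tale of transverse instability. Nonlinearity 9, 703–737.

Aumann, R., 1974. Subjectivity and correlation in randomized strategies. J. Math. Econ. 1, 67–96.

Biggar, O., Papadimitriou, C., 2026. Computing stable limit cycles of learning in games. arXiv:2602.11315.

Biggar, O., Shames, I., 2023. The replicator dynamic, chain components and the response graph. In: Proc. 34th Int. Conf. on Algorithmic Learning Theory.

Biggar, O., Shames, I., 2024. The attractor of the replicator dynamic in zero-sum games. In: Proc. 35th Int. Conf. on Algorithmic Learning Theory.

Gaunersdorfer, A., Hofbauer, J., 1995. Fictitious play, Shapley polygons, and the replicator equation. Games Econ. Behav. 11, 279–303.

Goemans, M., Mirrokni, V., Vetta, A., 2005. Sink equilibria and convergence. In: Proc. 46th IEEE Symp. on Foundations of Computer Science.

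Hofbauer, J., Sorin, S., Viossat, Y., 2009. Time average replicator and best-reply dynamics. Math. Oper. Res. 34, 263–269.

Moulin, H., Vial, J.P., 1978. Strategically zero-sum games: The class of games whose completely mixed equilibria cannot be improved upon. Int. J. Game Theory 7, 201–221.

Papadimitriou, C., Piliouras, G., 2019. Game dynamics as the meaning of a game. ACM SIGecom Exchanges 16, 53–63.

Ritzberger, K., Weibull, J.W., 1995. Evolutionary selection in normal-form games. Econometrica 63, 1371–1399.

Ruelle, D., 1979. Ergodic theory of differentiable dynamical systems. Publ. Math. IHÉS 50, 27–58.

Schreiber, S.J., 2000. Criteria for $C^r$ robust permanence. J. Differential Equations 162, 400–426.

Selten, R., 1975. Reexamination of the perfectness concept for equilibrium points in extensive games. Int. J. Game Theory 4, 25–55.

Shapley, L.S., 1964. Some topics in two-person games. Ann. Math. Stud. 52, 1–28.

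Sparrow, C., van Strien, S., Harris, C., 2008. Fictitious play in 3×3 games: The transition between periodic and chaotic behaviour. Games Econ. Behav. 63, 259–291.

Viossat, Y., 2007. The replicator dynamics does not lead to correlated equilibria. Games Econ. Behav. 59, 397–407.

Viossat, Y., 2008. Evolutionary dynamics may eliminate all strategies used in correlated equilibrium. Math. Soc. Sci. 56, 27–43.

Viossat, Y., 2014. Game dynamics and Nash equilibria. J. Dynam. Games 1, 537–553.
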